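# Pointwise $\mathcal V$-Information in Deep Neural Networks: The Error Floor and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise $\mathcal V$-information (PVI) is used to score the confidence of neural network predictions. Wongso, Ghosh and Motani (2025) bounded the error of its standard estimator, but their bound contains a variance term $2\sqrt M$ that persists however large the sample or the network becomes. For general predictive families, we replace this term by the largest disagreement between exactly tied optimal predictors at nearby distributions. This quantity bounds the limiting error when labels are noisy, and no estimator can avoid it. For fully connected ReLU networks with $\ell_1$-bounded weights, we determine the minimax error without assuming label noise, a margin condition or a correct model. With $L\ge2$ hidden layers of large width $m$, input dimension $d\gtrsim m$ and $n\ge\log d$ samples, it has order
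$$m^{-1/(4L-2)}+(\log d/n)^{1/4}.$$
The standard estimator attains this rate, and the result extends to unequal widths.

## 1. Introduction

A confidence score computed from a trained network is useful only if it reflects the data rather than the accidents of one training sample. PVI (Ethayarajh et al., 2022), the pointwise form of $\mathcal V$-information (Xu et al., 2020), is defined through the best predictor in a family $\mathcal V$ and estimated through a trained one. Wongso et al. (2025) found it effective for failure prediction. For balanced binary labels and log-probabilities bounded by $B$, their Theorem 1 states that, with probability at least $1-2\delta$,
$$\mathbb E_{X,Y}\big|pvi-\widehat{pvi}_n\big|\le 2\mathcal R_n(\mathcal G_{\mathcal V})+2\sqrt M+2B\sqrt{2\log(1/\delta)/n}.\tag{1}$$
Here $\mathcal R_n(\mathcal G_{\mathcal V})$ is a Rademacher complexity, and $M$ is the larger of the output variances of the optimal and trained networks. We ask what should stand in place of $2\sqrt M$. Related work is discussed in Appendix A.

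**Motivation.** Three observations lead to this question.

1. **A Bound That Does Not Vanish:** $M$ is small only when the score is nearly the same for all samples, and such a score cannot rank them.
2. **Nonconvexity:** The usual route from excess risk to distance assumes a convex family, a correct model or a Bernstein condition. PVI is designed for restricted, nonconvex families, where all three can fail.
3. **Architecture Choice:** Eaton et al. (2026) bound the disagreement between networks by the gain in risk from doubling their size. This gives neither a rate at a prescribed size nor a lower bound for networks.

**Contributions.**

1. **The Floor for General Families.** Theorem 1 bounds the error in terms of exact ties and shows that the resulting term is unavoidable. It allows any finite label set and any class proportions.
2. **A Distribution-Free Bound for Networks.** Theorem 2 replaces $2\sqrt M$ by an explicit negative power of the width.
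3. **A Matching Lower Bound.** Theorem 3, our main result, shows that Theorem 2 is minimax optimal at every depth, jointly in the widths, the sample size and the input dimension. This remains true when the classes are balanced and the optimal predictor is unique.

## 2. Information-Theoretic Measures

**Notation.** Logarithms are natural, and $t_+=\max(t,0)$. The pair $(X,Y)$ has law $P$, and the label set is finite. Each $f\in\mathcal V$ assigns probabilities $f[x](y)\ge e^{-B}$. We write $\mathcal L_P(f)=-\mathbb E_P\log f[X](Y)$ for the risk and $\mathcal V^*(P)$ for its set of minimizers. The Rademacher complexity of a class $\mathcal G$ is $\mathcal R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_ig(X_i,Y_i)$, with independent uniform signs $\varepsilon_i$.

We take $\mathcal G_{\mathcal V}=\{\log f:f\in\mathcal V\}$ to be compact in $L^2(P)$. This holds whenever the predictor depends continuously on parameters in a compact set. Predictors that agree almost surely are identified.

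**Definition 1 (PVI).** *Let $f^*\in\mathcal V^*(P)$, and let $f^\varnothing$ be the optimal prediction from a null input. Then*
$$pvi(x\to y)=-\log f^\varnothing(y)+\log f^*[x](y).$$

**PVI Estimator.** The estimate $\widehat{pvi}_n$ replaces $f^*$ by a minimizer $\hat f$ of the empirical risk on $n$ independent samples. Like Wongso et al., we treat the null term as known; it is $\log2$ for balanced binary labels. Put
$$\rho(f)=\|\log f-\log f^*\|_{L^2(P)},\qquad \mathcal E(f)=\mathcal L_P(f)-\mathcal L_P(f^*).$$
The left side of (1) is at most $\rho(\hat f)$.

**Definition 2 (Admissible radius).** *Let $\mathcal S_r=\{\lambda(\log f-\log f^*):f\in\mathcal V,\ 0\le\lambda\le1,\ \lambda\rho(f)\le r\}$. Given $\delta\in(0,1)$, a number $r_n>0$ is admissible if*
$$4\mathcal R_n(\mathcal S_{r_n})+r_n\sqrt{\frac{2\log(1/\delta)}n}+\frac{8B\log(1/\delta)}{3n}\le r_n^2 .$$

Since $\mathcal R_n(\mathcal S_r)\le\mathcal R_n(\mathcal G_{\mathcal V})$, one may always take
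$$r_n=2\sqrt{\mathcal R_n(\mathcal G_{\mathcal V})}+2(1+\sqrt B)\sqrt{\log(1/\delta)/n}.\tag{2}$$
If $\mathcal G_{\mathcal V}$ has pseudo-dimension $v$, standard local complexity bounds (Koltchinskii, 2011) allow $r_n=C_B\sqrt{(v\log(en)+\log(1/\delta))/n}$.

## 3. Theoretical Properties

We treat general families first and ReLU networks second. All proofs are in Appendix B.

### 3.1. Convergence Rates for General Families

**Definition 3 (Tie diameter).** *With $Q$ ranging over probability measures, set*
$$D(P)=\sup\big\{\|\log f-\log f'\|_{L^2(Q)}:\ P/2\le Q\le2P,\ \ f,f'\in\mathcal V^*(Q)\big\}.$$

**Theorem 1 (PVI convergence up to ties).** *Let $0<\tau\le1/2$, $\kappa=8e^B/\tau$ and $\theta=P_X\{x:\min_yP(y|x)<\tau\}$. For every $f^*\in\mathcal V^*(P)$ and admissible $r_n$, with probability at least $1-\delta$,*
$$\mathbb E_{X,Y}\big|pvi-\widehat{pvi}_n\big|\le\rho(\hat f)\le\sqrt\kappa\,D(P)+\kappa r_n+B\sqrt\theta .\tag{3}$$
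*Conversely, for every $n$ and every estimator, the supremum of the expected $L^2(Q)$ error over $P/2\le Q\le2P$ and $f^*\in\mathcal V^*(Q)$ is at least $D(P)/2$.*

**Remark 1 (Ties and variance).** Tied predictors have equal mean log-likelihood. Hence $D(P)\le2\sqrt{M'}$, where $M'$ is the largest variance of an optimal log-likelihood over the laws $Q$ in Definition 3. The tie diameter can be zero while these variances are large. If $\theta=0$ and the optimum is unique for each such $Q$, then (3) gives the rate $\sqrt{\log n/n}$ for every family of finite pseudo-dimension, without a curvature assumption.

### 3.2. Convergence Rates for ReLU Networks

We now take inputs in $[0,1]^d$ and labels in $\{0,1\}$. Let $\varsigma(t)=1/(1+e^{-t})$.

**Definition 4 (Network family and effective width).** *Consider $L\ge1$ fully connected hidden layers of widths $\mathbf m=(m_1,\dots,m_L)$, numbered from the input. Each unit maps the preceding layer $u$ to $(w^\top u+b_0)_+$, where $\|w\|_1+|b_0|\le1$. Let $\mathcal N_{\mathbf m}$ consist of the combinations $g=\sum_ja_jv_j$ of the units in layer $L$ with $\|a\|_1\le1$. For $A>0$, the family $\mathcal V_{\mathbf m}$ consists of the predictors*
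$$f[x](1)=\varsigma\big(b+Ag(x)\big),\qquad |b|\le A,\quad g\in\mathcal N_{\mathbf m}.$$
*Its effective width is*
$$N=\min_{1\le\ell\le L}\big\lfloor m_\ell^{\,1/(2(L-\ell)+1)}\big\rfloor .$$

This is a predictive family in the sense of Xu et al. (2020), with $B=\log(1+e^{2A})$.

**Theorem 2 (Distribution-free PVI convergence rate).** *Let $\mathcal V=\mathcal V_{\mathbf m}$. For every $P$, every $f^*\in\mathcal V^*(P)$ and admissible $r_n$, with probability at least $1-\delta$,*
$$\mathbb E_{X,Y}\big|pvi-\widehat{pvi}_n\big|\le\rho(\hat f)\le2e^A\sqrt{\frac{8A(L-1)+A^2}{N}}+16e^{2A}r_n .\tag{4}$$
*Moreover, in (2) we have $\mathcal R_n(\mathcal G_{\mathcal V})\le3A\sqrt{(L+2+\log(d+1))/n}$.*

Let $\mathcal P$ be the set of laws with $P(Y=1)=1/2$ that have a unique optimal predictor in $\mathcal V_{\mathbf m}$.

**Theorem 3 (Minimax PVI convergence rate).** *There are $c,C>0$, depending only on $L$ and $A$, with the following property. Suppose that $N\ge C$ and $d\ge CN^{\max(2,\,2L-1)}$, and put*
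$$\psi=N^{-1/2}+\min\big\{1,(\log d/n)^{1/4}\big\}.$$
*Then, for every $n\ge1$,*
$$c\,\psi\ \le\ \inf_{\widetilde{pvi}_n}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathbb E_{X,Y}\big|pvi-\widetilde{pvi}_n\big|\ \le\ C\psi .$$
*The infimum is over all estimators based on $n$ samples, and $\widehat{pvi}_n$ attains the upper bound.*

**Remark 2 (Comparison with (1)).** For equal widths $m$, the first term has order $m^{-1/(4L-2)}$. On the same families, the worst case of (1) exceeds a positive constant for all $m$ and $n$. For example, take $X_1$ to be a fair bit and $P(Y=1|X)=\varsigma(A(X_1-\frac12))$.

### 3.3. Theoretical Takeaways

**T1 Ties:** With noisy labels, the error that survives unlimited data is governed by disagreement between equally good predictors. A large spread of scores across samples is harmless in itself.

**T2 Width:** Under a fixed weight bound, widening the network lowers the floor and does not increase the worst-case sampling term.

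**T3 Depth:** In the range of Theorem 3, a floor of order $\epsilon$ requires layer $\ell$ to have width of order $\epsilon^{-4(L-\ell)-2}$, and these widths suffice. Approximating an arbitrarily wide network to accuracy $\epsilon$ needs a first layer of width only $O(\epsilon^{-2L})$ (E & Wojtowytsch, 2020). For $L\ge2$, making PVI estimable therefore takes polynomially more width than approximation does.

## 4. Reflections

The variance term in (1) can be replaced by a quantity that is necessary as well as sufficient, and for norm-bounded ReLU networks we found the exact order of the error. The floor arises because a narrow network may have to choose among many equally useful groups of features. Arbitrarily small changes in the distribution can reverse that choice.

**Limitations.** The constants in (3) and (4) grow exponentially with the logit range, so these bounds need not be numerically smaller than (1) on every instance. Theorem 3 concerns worst-case distributions, $\ell_1$-bounded weights and large input dimension. It does not give the rate in fixed dimension. The term $B\sqrt\theta$ cannot be deleted from Theorem 1 (Remark 3), although Theorems 2 and 3 do not need it. We do not analyze optimization, but an empirical suboptimality of $\epsilon$ adds only $O(\sqrt\epsilon)$ to the upper bounds (Lemma 1).

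# Supplementary Materials

## A. Related Work

**Pointwise $\mathcal V$-Information.** Xu et al. (2020) bound the estimation error of the average $\mathcal V$-information. Wongso et al. (2025) pass to the pointwise version by comparing each score with its mean, which introduces $2\sqrt M$. We know of no sharper bound for PVI.

**Multiple Minimizers.** Lee et al. (1998) used ties to study lower bounds for nonconvex classes. For squared loss, Mendelson and Williamson (2002) and Mendelson (2008) obtain fast rates when the target is far from all targets with several best approximations. Theorem 1 is a log-loss counterpart that permits nearby ties and charges only their diameter. Its fixed-point step is modelled on the theory of Chebyshev sets (Vlasov, 1973).

**Model Agreement.** The closest recent work is Eaton et al. (2026). They bound squared disagreement between size-$m$ networks by a multiple of the risk gap between sizes $m$ and $2m$. This gap is at most $\alpha$ at some size up to $2^{1/\alpha}$. They need no weight bound, and they prove tightness for stacking. Our proof of Theorem 2 combines their midpoint argument with the layerwise Maurey sampling of E and Wojtowytsch (2020). We change the branching to balance bias against variance, as in nested Monte Carlo (Rainforth et al., 2018).

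**Lower Bounds.** The sampling term in Theorem 3 follows the usual packing argument for $\ell_1$ balls (Raskutti et al., 2011). The new part is the width term, which rests on Lemma 3. Its proof uses the view of path weights as a Markov chain, found in Barron and Klusowski (2018).

## B. Theoretical Analysis & Proofs

Besides Fano's inequality and the Rademacher contraction principle, we use four published results.

- **Concentration** (Bartlett et al., 2005, Theorem 2.1). If the functions in $\mathcal S$ take values in $[-B,B]$ and have variance at most $r^2$, then with probability at least $1-e^{-x}$,
$$\sup_{g\in\mathcal S}(P_n-P)g\le4\mathcal R_n(\mathcal S)+r\sqrt{2x/n}+8Bx/(3n).$$
- **Fixed points** (Glicksberg, 1952). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has closed graph and nonempty convex values.
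- **Network complexity** (Golowich et al., 2018, Theorem 2). Bias-free ReLU networks on $[-1,1]^{d'}$ with $L'$ weight matrices, all with rows of $\ell_1$ norm at most one, have Rademacher complexity at most $2\sqrt{(L'+1+\log d')/n}$.
- **Khintchine's inequality.** $\mathbb E|\sum_j\varepsilon_ja_j|\ge\|a\|_2/\sqrt2$.

### B.1. General Families

**Lemma 1 (From growth to convergence).** *Suppose that $\kappa\ge1$, $F\ge0$ and $\rho(f)^2\le\kappa\mathcal E(f)+F^2$ for all $f\in\mathcal V$. With probability at least $1-\delta$, every $f$ within $\epsilon$ of the minimal empirical risk satisfies $\rho(f)\le F+\kappa r_n+\sqrt{\kappa\epsilon}$.*

*Proof.* With that probability, $(P_n-P)g\le r_n^2$ on $\mathcal S_{r_n}$. We may assume $\rho=\rho(f)>r_n$. Taking $g=(r_n/\rho)(\log f-\log f^*)$ gives $\mathcal E(f)\le r_n\rho+\epsilon$. Thus $\rho^2\le\kappa r_n\rho+\kappa\epsilon+F^2$, and the claim follows. $\square$

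**Proof of Theorem 1.** Let $S=\{x:\min_yP(y|x)\ge\tau\}$ and $t=\tau/2$. Write $D=D(P)$ and $\|u\|_S^2=\mathbb E[1_S(X)\sum_yu(X,y)^2]$.

For a probability measure $\nu$ on the compact space $\mathcal V$, put $\bar f_\nu=\int f\,d\nu$ on $S$, and define
$$Q'_\nu(dx,y)=\big(P(y|x)-t1_S(x)\bar f_\nu[x](y)\big)P_X(dx).$$
Then $P/2\le Q'_\nu\le P$. Its normalization $Q_\nu$ therefore satisfies $P/2\le Q_\nu\le2P$.

The map $(f,\nu)\mapsto-\int\log f\,dQ'_\nu$ is jointly continuous when measures carry the weak topology. Hence the correspondence sending $\nu$ to the probability measures on $\mathcal V^*(Q_\nu)$ has closed graph and nonempty convex values. Let $\nu$ be a fixed point, let $f_0$ lie in its support, and set
$$K(f)=\mathbb E\big[1_S(X)\,\mathrm{KL}(\bar f_\nu[X]\,\|\,f[X])\big].$$
Up to a constant, $-\int\log f\,dQ'_\nu$ equals $\mathcal L_P(f)-tK(f)$, and $f_0$ minimizes it. Therefore
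$$tK(f)\le\mathcal L_P(f)-\mathcal L_P(f_0)+tK(f_0)\le\mathcal E(f)+tK(f_0).\tag{5}$$

For probability vectors $p,q$ with entries at least $e^{-B}$, put $u=\log(q/p)$. Then $\mathrm{KL}(p\|q)=\sum_yp_y(e^{u_y}-1-u_y)$, and Taylor's theorem gives
$$\tfrac12e^{-B}\|u\|_2^2\le\mathrm{KL}(p\|q)\le\tfrac12\|u\|_2^2 .$$
All points in the support of $\nu$ are optimal for $Q_\nu$, and $\|u\|_S^2\le(2/\tau)\|u\|_{L^2(Q_\nu)}^2$. By convexity of KL,
$$K(f_0)\le\tfrac12\int\|\log f'-\log f_0\|_S^2\,d\nu(f')\le D^2/\tau .$$
Now (5) gives $K(f)\le(2\mathcal E(f)+D^2)/\tau$ for every $f$, including $f^*$. Consequently,
$$\rho(f)^2\le\|\log f-\log f^*\|_S^2+B^2\theta\le4e^B\big(K(f)+K(f^*)\big)+B^2\theta\le\kappa\big(\mathcal E(f)+D^2\big)+B^2\theta .$$
Lemma 1 yields (3).

For the converse, let $f,f'\in\mathcal V^*(Q)$. Their PVI functions differ by $\log f-\log f'$, while the sample has the same law in both cases. By the triangle inequality, one of the two expected errors is at least $\frac12\|\log f-\log f'\|_{L^2(Q)}$. $\square$

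**Remark 3 (On noiseless labels).** Let $P$ be uniform on $(x_1,1)$ and $(x_2,0)$, and let $n$ be odd. For $|u|\le1$, let $f_u$ have losses $(2\pm u+u^2/(2n))/20$ at these two points. Add all constant predictors with probabilities in $[1/25,24/25]$.

For $Q\ge P/2$, no constant is optimal and the risk is strictly convex in $u$. So $D(P)=0$, and the optimum for $P$ is $u=0$. The empirical minimizer is either constant or has $|u|=1$, so its error is at least $1/20$. Since $B$ is fixed and $r_n\to0$, the last term of (3) cannot be deleted.

### B.2. Upper Bound for Networks

We identify a predictor with its logit $h$. The loss $\log(1+e^h)-yh$ is 1-Lipschitz in $h$. On $[-2A,2A]$, its second derivative lies in $[e^{-2A}/4,\,1/4]$. Let $\mathcal N_\infty$ be the union of the classes $\mathcal N_{\mathbf m}$ of depth $L$.

**Lemma 2 (Thinning).** *For every $P$, $g\in\mathcal N_\infty$ and $|b|\le A$,*
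$$\min_{\mathcal V_{\mathbf m}}\mathcal L_P\le\mathcal L_P(b+Ag)+\Gamma,\qquad \Gamma=\frac{A(L-1)+A^2/8}{N}.$$

*Proof.* We define a random version $v^\sharp$ of each unit. In layer 1, set $v^\sharp=v$. For $v=(\sum_jw_jv_j+b_0)_+$ in a later layer, draw $N^2$ independent indices $J_r$ with probabilities $|w_j|/\|w\|_1$, and put
$$v^\sharp=\Big(\frac{\|w\|_1}{N^2}\sum_r\operatorname{sgn}(w_{J_r})\,v_{J_r}^\sharp+b_0\Big)_+ .$$
Each term uses a fresh copy, and the sum is zero if $w=0$.

All units take values in $[0,1]$. At each input, therefore, $\mathbb E|v^\sharp-v|\le1/N+\max_j\mathbb E|v_j^\sharp-v_j|$.

Form $g^\sharp$ in the same way, using only $N$ draws at the output. The norm bounds are preserved, and layer $\ell$ has at most $N^{2(L-\ell)+1}\le m_\ell$ units. At each input, $|\mathbb Eg^\sharp-g|\le(L-1)/N$ and $\operatorname{Var}g^\sharp\le1/N$. Expanding the loss around $b+A\mathbb Eg^\sharp$ shows that its expectation increases by at most $\Gamma$. $\square$

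**Proof of Theorem 2.** The midpoint of $h$ and the optimal logit $h^*$ has the form $b+Ag$ with $|b|\le A$ and $g\in\mathcal N_\infty$. Strong convexity and Lemma 2 give
$$\frac{e^{-2A}}{32}\,\mathbb E(h-h^*)^2\le\frac{\mathcal L_P(h)+\mathcal L_P(h^*)}2-\mathcal L_P\Big(\frac{h+h^*}2\Big)\le\frac{\mathcal E(h)}2+\Gamma .$$
Since $\rho(h)^2\le\mathbb E(h-h^*)^2$, Lemma 1 applies with $\kappa=16e^{2A}$ and $F^2=32e^{2A}\Gamma$. This is (4).

Hidden biases can be represented by carrying a constant coordinate through the layers. Hence $\mathcal R_n(\mathcal N_{\mathbf m})\le2\sqrt{(L+2+\log(d+1))/n}$. By contraction, $\mathcal R_n(\mathcal G_{\mathcal V})\le A\mathcal R_n(\mathcal N_{\mathbf m})+A/\sqrt n$. $\square$

### B.3. Geometric Properties of Nearly Optimal Networks

In this subsection, $c$ and $C$ denote positive constants that depend only on $L$.

Take a forest of $k$ trees. Leaves have height 1, roots have height $L$, and each node above height 1 has $s$ children. An input $(x,z)$ has one coordinate $x_w\in[0,1]$ for each leaf $w$, together with $z\in[0,1]^L$. Any remaining coordinates are fixed at zero and ignored.

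Define $u_w=(x_w-z_1)_+$ at the leaves. For a node $w$ of height $i\ge2$, and for the whole forest, define
$$u_w=\Big(\frac1s\sum_{w'\text{ child of }w}u_{w'}-z_i\Big)_+,\qquad g^\circ=\frac1{k(L+1)}\sum_{w\text{ root}}u_w .$$
Using the units $u_w/(i+1)$ and carrying $z$ forward through the layers shows that $g^\circ\in\mathcal N_\infty$.

Let $\bar x_w$ be the mean of $x$ over the leaves below $w$, and let $\mathbf e_i$ be the $i$th basis vector. For $t\in[0,1]$,
$$g^\circ(x,t\mathbf e_i)=\frac1{L+1}\operatorname*{avg}_{w\text{ of height }i}(\bar x_w-t)_+,\qquad g^\circ(\mathbf 1,\mathbf 1/L)=0.\tag{6}$$

The next lemma gives a test that $g^\circ$ nearly passes. A narrow network can nearly pass it only by concentrating on a few trees.

**Lemma 3 (A symmetric test that forces concentration).** *There is an affine functional $\Delta(g)=\Delta(0)-\int g\,d\Lambda$ with $\Delta(g^\circ)\le Cs^{-1/2}$ and the following properties. The signed measure $\Lambda$ has finite support, total mass zero and total variation at most $C$. It is invariant under permutations of the trees.*

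*If $g\in\mathcal N_{\mathbf m}$ and $\Delta(g)\le\gamma$, where $0<\gamma\le c$, then there is a nonnegative vector $\pi$ on the leaves, of total mass $p\ge c$, such that:*

1. *$|g(x,0)-\langle\pi,x\rangle|\le C\gamma$ for all $x$;*
2. *for each $\ell$, some set of at most $Cm_\ell\gamma^{2(L-\ell)}$ trees carries $\pi$-mass at least $p/2$.*

*Proof.* Fix a network $g\in\mathcal N_{\mathbf m}$. We regard its output as a unit $o$ without activation or bias. Write $a_{vj}$ for the weight that unit $v$ puts on predecessor $j$, and $a^\pm_{vj}\ge0$ for its positive and negative parts.

A *path* runs down from a unit and ends at an input coordinate or a bias. Its *mass* is the product of the absolute values of its weights, including the final bias if there is one. A path is *positive* if it has no negative edge. The paths from any unit have total mass at most one. We sort those from $o$ as follows.

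| Paths | Total mass |
|---|---|
| positive paths to $x$ | $p$ |
| other paths to $x$ | $p'$ |
| paths to $z_i$ with exactly one negative edge | $q_i$, with $q=\sum_iq_i$ |
| other paths to $z$ | $q'$ |
| paths to biases | $\beta$ |

Put $\omega=1-p-q$, so that $\omega\ge p'+q'+\beta$. We build $\Delta$ from four functionals that do not depend on the network.

**Step 1: signs.** Define
$$\Phi(g)=g(\mathbf 1,0)-g(0,0),\qquad\Psi(g)=L\big(g(\mathbf 1,0)-g(\mathbf 1,\mathbf 1/L)\big),\qquad\Delta_0=1-\Phi-\Psi .$$
By (6), $\Phi(g^\circ)=1/(L+1)$ and $\Delta_0(g^\circ)=0$. Since ReLU is 1-Lipschitz,
$$\Phi(g)\le p+p',\qquad\Psi(g)\le q+q'.\tag{7}$$

Let $U_v^r$ be the sum of mass times input value over the paths from $v$ to inputs with exactly $r$ negative edges. Let $\beta_v$ be the mass of paths from $v$ to biases. Inputs and hidden units are nonnegative, so induction on layers gives
$$U_v^0-U_v^1-\beta_v\le v\le U_v^0+\beta_v .$$
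Thus $|g(0,0)|\le\beta$, $g(\mathbf 1,0)\le p+\beta$ and $g(\mathbf 1,\mathbf 1/L)\ge p-p'-q/L-\beta$. It follows that
$$\Phi(g)\le p+2\beta,\qquad\Psi(g)\le q+L(p'+2\beta).\tag{8}$$
By (7), $\beta\le\Delta_0(g)$. The first bound in (8) and the second in (7) give $p'-\beta\le\Delta_0(g)$. Using both bounds in (8), we conclude that
$$\omega\le(4L+3)\Delta_0(g).\tag{9}$$

**Step 2: a simpler network.** Attach the following nonnegative quantities to each unit $v$.

- $\pi_v$ is the vector of masses of positive paths from $v$ to the leaves, and $p_v=\|\pi_v\|_1$. For a node $w$, $\pi_v(w)$ is the sum over the leaves below $w$.
- $q_v(i)$ is the mass of paths from $v$ to $z_i$ with exactly one negative edge.
- $\lambda_v(i)$ is the part of $q_v(i)$ for which the negative edge comes first.
- $\mu_v$ is the mass of positive paths from $o$ to $v$, with $\mu_o=1$.

Starting from $\tilde x_w=x_w$ and $\tilde z_i=0$, define
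$$\tilde v=\Big(\sum_ja_{vj}^+\tilde v_j-\sum_i\lambda_v(i)z_i\Big)_+ .$$
At $o$, omit the ReLU and call the result $\tilde g$. With $\pi=\pi_o$, we have $\tilde g(x,0)=\langle\pi,x\rangle$. We claim that
$$\|g-\tilde g\|_\infty\le p'+q'+\beta\le\omega.\tag{10}$$

Let $Z_v(z)\ge0$ be the contribution to $U_v^0$ of the paths ending in $z$. Then $\sum_i\lambda_v(i)z_i=\sum_ja^-_{vj}Z_j$. Writing $b_v$ for the bias, we have
$$|v-Z_v|\le\sum_ja^+_{vj}|v_j-Z_j|+\sum_ja^-_{vj}v_j+|b_v|,$$
$$|v-\tilde v|\le\sum_ja^+_{vj}|v_j-\tilde v_j|+\sum_ja^-_{vj}|v_j-Z_j|+|b_v| .$$
Each $v_j$ is at most the total mass of its paths. By induction, $|v-Z_v|$ is at most the mass of all paths from $v$ other than positive paths to $z$. A second induction bounds $|v-\tilde v|$ by the mass of all paths other than positive paths to $x$ and paths to $z$ with exactly one negative edge. This proves (10).

Each functional below therefore changes by at most $C\omega$ when $g$ is replaced by $\tilde g$.

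When $i$ is fixed, write $\tilde v(x,t)$ for the value at $z=t\mathbf e_i$, and put $\mathrm{lin}_v(x,t)=\langle\pi_v,x\rangle-tq_v(i)$. These functions obey the recursion for $\tilde v$ with all ReLUs removed. Hence
$$\tilde v-\mathrm{lin}_v\ge\sum_ja^+_{vj}(\tilde v_j-\mathrm{lin}_j)\ge0.\tag{11}$$

**Step 3: a test for averaging.** For $1\le i\le L$, generate $\xi^i$ by assigning an independent fair bit to each node of height $i$ and copying it to the leaves below. Put $\xi^0=\frac12\mathbf 1$. Define
$$\alpha_i=\sum_{v\text{ hidden}}\mu_v\,\mathbb E\big(q_v(i)-2\langle\pi_v,\xi^{i-1}\rangle\big)_+ .$$
Jensen's inequality gives
$$\sum_{v\text{ hidden}}\mu_v\big(q_v(i)-p_v\big)_+\le\alpha_i.\tag{12}$$

A hidden unit has $\tilde v\ge0$, so $\tilde v-\mathrm{lin}_v\ge(-\mathrm{lin}_v)_+$. Iterate (11) from $o$ down to a given layer, and average over the $L$ layers. This gives
$$2\,\mathbb E\tilde g(\xi^{i-1},\mathbf e_i/2)\ge p-q_i+\alpha_i/L .$$
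Set
$$\Delta_1(g)=1-(L+1)\Phi(g)+2\sum_i\mathbb E\big[g(\xi^{i-1},\mathbf e_i/2)-g(0,0)\big].$$
Since $\Phi(\tilde g)=p$, we have $\Delta_1(\tilde g)\ge\omega+\sum_i\alpha_i/L$. Thus
$$\Delta_1(g)\ge\frac1L\sum_i\alpha_i-C\omega.\tag{13}$$
The mean of $s$ fair bits has standard deviation $1/(2\sqrt s)$, so (6) gives $\Delta_1(g^\circ)\le s^{-1/2}$.

**Step 4: a test for purity.** Put $\eta=1/(4L)$ and $t=\eta/5$. Call a hidden unit $v$ *$i$-pure* if some node $w$ of height $i$ has $\pi_v(w)>(1-\eta)p_v$. This node is unique, and we call it the *dominant node* of $v$ at height $i$. The output is never called pure. Define
$$\zeta_i=\sum_{v\text{ not }i\text{-pure}}\mu_v\lambda_v(i),$$
where the sum includes $o$.

Fix $i$, and let $x=\xi^i$ and $x'=\mathbf 1-x$. Consider
$$G_v=\mathrm{lin}_v(\mathbf 1,t)-\tilde v(x,t)-\tilde v(x',t),$$
which vanishes at the inputs. Write $G_v=\sum_ja^+_{vj}G_j+I_v$, so that $G_o=\sum_v\mu_vI_v$. At the output, $I_o=t\lambda_o(i)$.

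For a hidden unit, put $\lambda=t\lambda_v(i)$ and $y=\sum_ja^+_{vj}\tilde v_j(x,t)\ge0$, and define $y'$ from $x'$ in the same way. Since $(y-\lambda)_+=y-\min(y,\lambda)$,
$$I_v=\min(y,\lambda)+\min(y',\lambda)-\lambda .$$
By (11), $y-\lambda\ge\mathrm{lin}_v(x,t)$. Therefore
$$\langle\pi_v,x\rangle\ge tp_v\quad\Longrightarrow\quad\min(y,\lambda)\ge\lambda-t\big(q_v(i)-p_v\big)_+ ,$$
and likewise for $x'$. The condition on the left holds for at least one of $x,x'$. Let $\mathcal A_v$ be the event that it holds for both. Then
$$I_v\ge t\lambda_v(i)1_{\mathcal A_v}-2t\big(q_v(i)-p_v\big)_+ .$$

If $v$ is not $i$-pure, then $\Pr(\mathcal A_v)\ge t$. This is clear when $p_v=0$. Otherwise, $W=\langle\pi_v,x\rangle/p_v$ satisfies
$$\frac\eta4\le\frac14\Big(1-\sum_{w\text{ of height }i}\frac{\pi_v(w)^2}{p_v^2}\Big)=\mathbb E\,W(1-W)\le t+\frac{\Pr(\mathcal A_v)}4 .$$
Together with (12), this shows that
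$$p-tq_i-2\,\mathbb E\tilde g(\xi^i,t\mathbf e_i)=\mathbb EG_o\ge t^2\zeta_i-2t\alpha_i .\tag{14}$$

Set
$$\Delta_2(g)=(L+t)\Phi(g)-t-2\sum_i\mathbb E\big[g(\xi^i,t\mathbf e_i)-g(0,0)\big].$$
The sum over $i$ of the left side of (14) equals $\Delta_2(\tilde g)+t\omega$. Hence
$$\Delta_2(g)\ge t^2\sum_i\zeta_i-C\Big(\omega+\sum_i\alpha_i\Big).\tag{15}$$
By (6), $2\,\mathbb Eg^\circ(\xi^i,t\mathbf e_i)=(1-t)/(L+1)$, so $\Delta_2(g^\circ)=0$.

**Step 5: combining the tests.** Let $\Delta_3=(L+1)\Phi-1$. Then $\Delta_3(g^\circ)=0$ and $\Delta_3(\tilde g)=\sum_i(p-q_i)-\omega$. Since $\sum_{v\in\text{layer }L}\mu_vp_v=p$, (12) gives
$$q_i=\lambda_o(i)+\sum_{v\in\text{layer }L}\mu_vq_v(i)\le\zeta_i+p+\alpha_i .$$
It follows that
$$\Delta_3(g)\ge\sum_i|p-q_i|-C\Big(\omega+\sum_i(\alpha_i+\zeta_i)\Big).\tag{16}$$

Take $\Delta=\Delta_0+\epsilon\Delta_1+\epsilon^2\Delta_2+\epsilon^3\Delta_3$, with $\epsilon>0$ small in terms of $L$. In (9), (13), (15) and (16), every negative term is a multiple of a quantity controlled by an earlier inequality. Thus
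$$\Delta(g)\ge c\Big(\omega+\sum_i\big(\alpha_i+\zeta_i+|p-q_i|\big)\Big).\tag{17}$$

The linear part of $\Delta$ is a bounded combination of expectations of differences of values of $g$. The laws involved have finite support and are invariant under permutations of the trees. This gives the stated properties of $\Lambda$. Also, $\Delta(g^\circ)\le Cs^{-1/2}$.

From now on, suppose that $\Delta(g)\le\gamma\le c$. Every term on the right of (17) is then $O(\gamma)$. Hence $p=1/(L+1)+O(\gamma)\ge c$, and (10) proves conclusion 1.

**Step 6: locating the pure units.** Draw a positive path from $o$ to a leaf, with probability equal to its mass divided by $p$. Given its initial segment down to $v$, its leaf has law $\pi_v/p_v$. Let $V_i$ be the first $i$-pure unit on the path, if there is one.

Fix $i$. For an $i$-pure unit $v$, let $\nu_v\le\mu_v$ be the mass of positive paths from $o$ to $v$ that meet no earlier $i$-pure unit. Then $\Pr(V_i=v)=\nu_vp_v/p$. Sums involving $\nu_v$ run over the $i$-pure units.

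Consider a path to $z_i$ with exactly one negative edge. Either that edge leaves a unit that is not $i$-pure, or the path reaches a first $i$-pure unit before using that edge. Therefore
$$\sum_v\nu_vq_v(i)\ge q_i-\zeta_i\ge p-C\gamma .$$
We also have $\sum_v\nu_vp_v\le p$, and (12) gives $\sum_v\nu_v(q_v(i)-p_v)_+\le C\gamma$. These three inequalities imply
$$\Pr(V_i\text{ exists})\ge1-C\gamma,\qquad\sum_v\nu_v\big(p_v-q_v(i)\big)_+\le C\gamma.\tag{18}$$

For $i\ge2$, let $\|\pi_v\|_{(i-1)}$ be the Euclidean norm of the masses $\pi_v(w)$ over nodes of height $i-1$. The variable $T_v=p_v-2\langle\pi_v,\xi^{i-1}\rangle$ is a Rademacher sum with these coefficients. Khintchine's inequality gives
$$\frac{\|\pi_v\|_{(i-1)}}{2\sqrt2}\le\mathbb E(T_v)_+\le\mathbb E\big(q_v(i)-2\langle\pi_v,\xi^{i-1}\rangle\big)_++\big(p_v-q_v(i)\big)_+ .$$
By the definition of $\alpha_i$ and (18),
$$\sum_v\nu_v\|\pi_v\|_{(i-1)}\le C\gamma.\tag{19}$$

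An $(i-1)$-pure unit has $\|\pi_v\|_{(i-1)}\ge p_v/2$. By (19), $V_i$ is therefore $(i-1)$-pure with probability at most $C\gamma$. On the other hand, every $(i-1)$-pure unit is $i$-pure, so $V_{i-1}$ cannot precede $V_i$.

Outside an event of probability $C\gamma$, the units $V_L,\dots,V_1$ thus exist and occur in strictly descending layers. The path contains exactly $L$ hidden units, so
$$\Pr(V_i\text{ exists and lies in layer }i\text{ for every }i)\ge1-C\gamma.\tag{20}$$

**Step 7: counting.** Fix $\ell$ and a threshold $J>0$. Call a node of height $\ell$ *heavy* if it is the dominant node of an $\ell$-pure unit in layer $\ell$. Call a higher node heavy if it has at least $J$ heavy children. There are at most $m_\ell/J^{L-\ell}$ heavy roots.

For $i\ge\ell$, let $H_i$ be the event that the random leaf lies below a heavy node of height $i$. Given $V_i$, the leaf misses its dominant node with probability at most $\eta$. Hence (20) gives $\Pr(H_\ell^c)\le\eta+C\gamma$.

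Now let $i>\ell$. Suppose that $H_{i-1}\setminus H_i$ occurs, that $V_i=v$, and that the leaf lies below the dominant node of $v$. This node is then not heavy, and the leaf lies below one of its fewer than $J$ heavy children. By Cauchy–Schwarz, those children have total $\pi_v$-mass at most $\sqrt J\|\pi_v\|_{(i-1)}$. By (18) and (19),
$$\Pr(H_{i-1}\setminus H_i)\le C\gamma+\eta+C\sqrt J\gamma .$$
Summing over $i$ gives $\Pr(H_L^c)\le\frac14+C\gamma+C\sqrt J\gamma$. For $J=c\gamma^{-2}$ and small enough constants, this is at most $\frac12$. The leaf has law $\pi/p$, so conclusion 2 follows. $\square$

### B.4. The Minimax Rate

**Proof of Theorem 3.** Constants now depend only on $L$ and $A$. For the upper bound, insert (2) into Theorem 2, integrate the tail, and note that the error never exceeds $B$. We prove the lower bound in four steps.

**Step 1: a symmetric distribution.** Use the forest of Section B.3 with $s=N^2$. We choose $k$ in Step 2, and no constant before that choice depends on it.

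Let $\Xi$ be the law of $(\xi^L,0)$, and let $P_X$ be the normalization of $\Xi+|\Lambda|$. Then $P_X\ge c\,\Xi$, and $\phi=d\Lambda/dP_X$ satisfies $|\phi|\le C$ and $\mathbb E\phi=0$.

Since $0\le g^\circ\le1$, there is $b^\circ\in[-A,0]$ such that $h^\circ=b^\circ+Ag^\circ$ satisfies $\mathbb E\varsigma(h^\circ)=\frac12$. Define
$$P(Y=1|X)=\varsigma(h^\circ(X))+\epsilon_0\phi(X),$$
where the constant $\epsilon_0>0$ is small enough that this lies in $(0,1)$. The law $P$ is balanced and invariant under permutations of the trees.

For $h=b+Ag$, direct calculation gives
$$\mathcal L_P(h)-\mathcal L_P(h^\circ)=\mathbb E\,\mathrm{KL}\big(\varsigma(h^\circ)\,\|\,\varsigma(h)\big)+\epsilon_0A\big(\Delta(g)-\Delta(g^\circ)\big).\tag{21}$$
Here KL is taken between Bernoulli laws, and the biases drop out of the last term because $\Lambda$ has total mass zero.

**Step 2: two distant optima.** Let $f$, with logit $b+Ag$, be optimal in $\mathcal V_{\mathbf m}$. It exists by compactness. By Lemma 2, the left side of (21) is at most $C/N$. Since KL is nonnegative and $\Delta(g^\circ)\le C/N$, we have $\Delta(g)\le\gamma$ with $\gamma=C/N$. Lemma 3 applies once $N$ is large.

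Choose a layer $\ell$ that attains the minimum in the definition of $N$. Then $m_\ell\le(N+1)^{2(L-\ell)+1}$. So half the mass of $\pi$ lies on at most $K=\lceil C'N\rceil$ trees, where $C'$ does not depend on $k$.

Now fix $k=3K$. The construction uses $ks^{L-1}+L\le CN^{2L-1}$ coordinates, which the hypothesis on $d$ permits.

Choose a set $T$ of exactly $K$ trees with mass at least $p/2$. Among the other $2K$ trees, there is a set $T'$ of $K$ trees with mass at most $p/4$. Exchanging the coordinates of $T$ and $T'$ produces $g'$, $\pi'$ and $f'$. By symmetry, $f'$ is also optimal.

The vectors $\pi$ and $\pi'$ have the same total mass, and their masses on $T$ differ by at least $p/4$. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\big|\langle\pi-\pi',\xi^L\rangle\big|\ge\frac1{2\sqrt2}\Big(\sum_{w\text{ root}}\big(\pi(w)-\pi'(w)\big)^2\Big)^{1/2}\ge\frac{p}{8\sqrt{2K}} .$$
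By conclusion 1 of Lemma 3, $\mathbb E_\Xi|g-g'|\ge cN^{-1/2}-C/N$. On $[-2A,2A]$, both log-probabilities are monotone in the logit, with derivatives bounded away from zero. For large $N$ we obtain
$$\|\log f-\log f'\|_{L^1(P)}\ge cN^{-1/2}.\tag{22}$$

**Step 3: breaking the tie.** For fixed $g$, the risk is strictly convex in $b$, with derivative $\mathbb E\varsigma(b+Ag)-\frac12$. Because $|g|\le1$, this derivative has a zero in $[-A,A]$. Optimality therefore implies $\mathbb Ef[X](1)=\frac12$, and the same holds for $f'$.

Put $t=1/(2n+2)$ and
$$P_1=(1-t)P+t\,P_X\otimes f,\qquad P_2=(1-t)P+t\,P_X\otimes f'.$$
Both laws are balanced. For any $f''\in\mathcal V_{\mathbf m}$,
$$\mathcal L_{P_1}(f'')-\mathcal L_{P_1}(f)\ge t\,\mathbb E\,\mathrm{KL}\big(f[X]\,\|\,f''[X]\big).$$
So $f$ is the unique optimum for $P_1$, and likewise $f'$ for $P_2$. Thus $P_1,P_2\in\mathcal P$, with PVI functions $\log2+\log f$ and $\log2+\log f'$.

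Both laws dominate $(1-t)P$. Apply this to the $n$ training points and the test point. For any estimator, the two expected errors then sum to at least
$$(1-t)^{n+1}\|\log f-\log f'\|_{L^1(P)}\ge\tfrac12\|\log f-\log f'\|_{L^1(P)}.$$
By (22), the minimax error is at least $cN^{-1/2}$.

**Step 4: the sampling term.** Let $j=\lceil2A\sqrt{n/\log d}\,\rceil$. Then $j^{-1/2}$ has the same order as $\min\{1,(\log d/n)^{1/4}\}$. If $j>\sqrt d$, then $j>N$ and Step 3 already suffices. Assume therefore that $j\le\sqrt d$.

Let $X$ be uniform on $\{0,1\}^d$. Take $j$ disjoint blocks of $a=\lfloor d/j\rfloor$ coordinates each. For a word $u\in\{1,\dots,a\}^j$, define
$$h_u(X)=A\Big(\frac1j\sum_{i=1}^jX_{i,u_i}-\frac12\Big),\qquad P_u(Y=1|X)=\varsigma(h_u(X)).$$
One unit per layer realizes $h_u$, so it is the unique optimum for $P_u$. The symmetry $X\mapsto\mathbf 1-X$ shows that $P_u$ is balanced.

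A Hamming ball of radius $j/2$ contains at most $2^ja^{j/2}$ words. Greedy selection gives at least $(\sqrt a/2)^j\ge d^{j/8}$ words at pairwise distance at least $j/2$, provided $d$ is large. For two distinct selected words,
$$\mathbb E|h_u-h_{u'}|\ge\frac A{\sqrt{8j}},\qquad \mathrm{KL}(P_u^n\,\|\,P_{u'}^n)\le\frac n8\,\mathbb E(h_u-h_{u'})^2\le\frac{nA^2}{16j}\le\frac{j\log d}{64}.$$
The first bound is Khintchine's inequality.

Each $P_u$ dominates a constant multiple of the uniform law on $\{0,1\}^d\times\{0,1\}$. In $L^1$ of that law, the selected PVI functions are $cj^{-1/2}$-separated. By Fano's inequality, every rule for identifying $u$ errs with probability at least $\frac12$ for some selected $u$. Applying this to the rule that picks the PVI function nearest to the estimate gives expected error at least $cj^{-1/2}$.

The larger of the bounds from Steps 3 and 4 is at least $c\psi$. $\square$
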